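# Efficient estimation in a generalized partially linear model with functional single index, down to the smoothness threshold for root-n consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider repeated measurements whose mean depends on a linear term $\beta^TX$ and on a nested term $m\{w(T)^TZ\}$, where the link $m$ and the index curve $w$ are both unknown. Jiang, Ma and Wang (2015) obtained a root-$n$ asymptotically normal estimator of $\beta$ when $m$ has more than three derivatives, and left efficient estimation open. Let $q$ and $s$ be the Hölder exponents of $m$ and $w$. We construct an estimator that uses neither exponent and is root-$n$ consistent whenever $(q\wedge1)(s\wedge1)>1/2$. We prove that no estimator is root-$n$ consistent throughout the model when this product is below $1/2$. Under a positivity condition on the design and a mild condition on the link, our estimator attains the semiparametric efficiency bound. No smoothness is required of the design or of the within-subject covariance. The results cover the marginal model, in which each response is conditioned only on the covariates of its own visit.

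## 1. Introduction

Single index models summarize several covariates by one score, whose effect is left unspecified (Carroll et al., 1997). In a longitudinal study the composition of the score may change with time. Jiang, Ma and Wang (2015), referred to below as JMW, proposed a model with this feature. The goal of this paper is to determine when its linear coefficient can be estimated at the root-$n$ rate, and to estimate it efficiently.

We observe $n$ independent and identically distributed subjects. A subject has $M\le\bar M$ visits. Visit $k$ takes place at time $T_k\in[0,1]$ and yields a response $D_k$ and covariates $X_k\in\mathbb R^{d_\beta}$ and $Z_k\in[0,1]^d$, where $d\ge2$. Entries for absent visits are set to zero. Let $W$ collect the vectors $(1\{k\le M\},X_k,Z_k,T_k)$, $k\le \bar M$, and let $W_k$ be a prescribed subvector of $W$ that contains the $k$th of them. The model is
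$$
E(D_k\mid W_k)=H\big[m_0\{w_0(T_k)^TZ_k\}+\beta_0^TX_k\big],\qquad k\le M. \tag{1}
$$
Here $H$ is known, and $w_0(t)$ has positive components that sum to one.

The smallest choice of $W_k$ gives the marginal model written down by JMW. The choice $W_k=W$ gives the stronger model that is generally needed to justify a generalized estimating equation (GEE) with a nondiagonal working covariance (Pepe and Anderson, 1994). We treat both, and all intermediate choices.

Write $g_{m,w}(z,t)=m\{w(t)^Tz\}$ and $g_0=g_{m_0,w_0}$. The pooled design measure is $\nu(\cdot)=E\sum_{k\le M}1\{(Z_k,T_k)\in\cdot\}$. We call it *locally positive* if it has a Lebesgue density $f$ and is carried by a relatively open set $\mathcal O\subset(0,1)^d\times[0,1]$ such that:

- $\mathcal O$ contains $(u\mathbf 1,t)$ for all $0<u<1$ and $0\le t\le1$;
- $f$ is bounded away from zero on each compact subset of $\mathcal O$.

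Any continuous positive density on $(0,1)^d\times[0,1]$ qualifies, but continuity is not required. Our analysis starts from a quantitative form of identifiability, for which the link need not be differentiable or one-to-one.

**Proposition 1.** *Let $\nu$ be locally positive, let $m_0$ and $w_0$ be continuous, and let $m_0$ be nonconstant. For every compact interval $I\subset(0,1)$ there is a constant $C$ such that*
$$
\|w-w_0\|_{L_2[0,1]}+\|m-m_0\|_{L_2(I)}\le C\|g_{m,w}-g_0\|_{L_2(\nu)}
$$
*for all continuous $m$ and all continuous $w$ with values in the unit simplex.*

The proof is in Appendix A.

JMW estimate $m_0$ by splines and $w_0$ by kernels. Their Theorem 2 gives a normal limit for the estimator of $\beta_0$, with a sandwich variance. It requires a one-to-one link of smoothness $q>3$, a smooth index curve, undersmoothing of both components, and a root of the estimating equations near the truth. Their concluding section asks how to construct an efficient estimator.

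Efficiency is understood in several neighbouring models with smooth components. For independent data and a constant index, see Wang and Cao (2018) and Kuchibhotla and Patra (2020). For longitudinal additive and varying coefficient models, see Cheng, Zhou and Huang (2014) and Cheng, Honda and Li (2016). Chen et al. (2015) study GEE with a constant index. Hristache and Patilea (2016) derive efficiency bounds for a finite-dimensional parameter when the moment restrictions have different conditioning variables, as in the marginal version of (1).

The closest work on weak assumptions is that of Gu et al. (2026) and Gu (2026). They extend the minimax balancing weights of Hirshberg and Wager (2021) to generic, possibly nonconvex, nuisance classes in the partially linear model. With one visit, identity $H$, bounded errors and known smoothness, the rate in our Theorem 1 follows from their bounds and an entropy calculation. Their analysis compares the weights with $X-E(X\mid Z,T)$. In model (1) this weight can be arbitrarily inefficient, because it is orthogonal to all functions of $(Z,T)$ and not just to those that the nested structure permits.

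Our main result, Theorem 2, attains the bound of the nested model itself. Two difficulties have to be overcome.

First, the nuisance class is curved, and for a rough link the linearization error can exceed $n^{-1/2}$. We show that the efficient instrument can nevertheless be approximated by instruments whose bias is quadratic, however rough the link is. The argument moves derivatives from the link onto the instrument, an idea familiar from Powell, Stock and Stoker (1989).

Second, in the marginal model a weight must not depend on the other visits of the same subject, although efficiency requires the correlation between visits to be used. We reconcile these demands by rearranging the visits in a Latin square and learning the correlation from a small training sample.

Section 2 gives the estimator, its asymptotic properties and the matching impossibility result. Section 3 discusses what remains open. The proofs are in Appendices A–D.

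## 2. Estimating equations and balancing procedure

### 2.1. Notation

For $q=k+\kappa$, with $k$ an integer and $0<\kappa\le1$, let $C^q$ be the space of functions on $[0,1]$ whose $k$th derivative is $\kappa$-Hölder, with its usual norm. Let $H^1(I)$ be the space of absolutely continuous functions on $I$ with square integrable derivative.

An *instrument* is a square integrable vector $a=(a_k(W_k))_{k\le\bar M}$ that vanishes at absent visits. Instruments form a Hilbert space $\mathcal A$, with inner product $\langle a,a'\rangle=E(a^Ta')$ and norm $\|\cdot\|$. We embed $L_2(\nu)$ isometrically in $\mathcal A$ by identifying $h$ with $(h(Z_k,T_k))_{k\le M}$. The orthogonal projection $\Pi$ onto $L_2(\nu)$ is a conditional expectation under the pooled law of the visits, so it preserves boundedness. We write $Xb=(b^TX_k)_k$ and $X^{(j)}=Xe_j$.

For $\theta=(\beta,m,w)$, put $\eta_\theta=X\beta+g_{m,w}$ and $\mu_\theta=H(\eta_\theta)$, componentwise on the observed visits. The subscript $0$ denotes the truth. Let $\epsilon=D-\mu_0$, and let $\Delta$ be componentwise multiplication by $H'(\eta_0)$. Define
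$$
\Omega(a,a')=E\{(a^T\epsilon)(a'^T\epsilon)\}=\langle\Gamma a,a'\rangle,\qquad
(\Gamma a)_k=E(\epsilon_k\,a^T\epsilon\mid W_k),
$$
and $\|a\|_\Omega=\Omega(a,a)^{1/2}$.

The procedure uses the sequences
$$
\gamma_n=(\log n)^{-1/2},\qquad \rho_n^2=n^{-1/2}\exp\{-(\log n)^{1/3}\}.
$$
It also uses a sequence $L_n\to\infty$ with $L_n\le\log n$, chosen so that $H'$, $1/H'$ and $|H''|$ are at most $\log n$ on $[-2L_n,2L_n]$ for large $n$.

Let $\Theta_n$ be the set of $(\beta,m,w)$, with $w$ valued in the closed unit simplex, such that
$$
|\beta|\le L_n,\qquad \|m\|_{C^{q'}}\le L_n,\qquad \max_j\|w_j\|_{C^{s'}}\le L_n
$$
for some integer multiples $q',s'\in(0,1]$ of $\gamma_n$ with $q's'\ge1/2+\gamma_n$. This set is compact in the uniform norm.

Finally, partition the cube containing the range of each $W_k$ into at most $\log n$ dyadic cells. The partitions are nested in $n$ and have mesh tending to zero. Let $\mathcal A_n$ consist of the instruments whose components are constant on these cells and bounded by $\log n$. The union of the $\mathcal A_n$ is dense in $\mathcal A$.

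### 2.2. Estimation procedure via balancing

Form $\bar M$ groups of $N=\lfloor(n-n/\log n)/\bar M\rfloor$ subjects. The remaining subjects form the training sample, which we call block $0$.

For $\ell=1,\dots,\bar M$, block $\ell$ contains the pair $(W_k,D_k)$ of every subject in group $\ell+k$ (modulo $\bar M$), for each $k$. Thus each visit outside the training sample lies in exactly one block, and *the visits in a block come from different subjects*. Joining the $i$th members of the groups, we regard a block as $N$ independent and identically distributed pseudo-subjects.

Let $\langle\cdot,\cdot\rangle_\ell$ and $\|\cdot\|_\ell$ be the empirical versions of $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in block $\ell$. All minimizers below are chosen measurably.

*Step 1.* Let $\tilde\theta$ minimize $\|D-\mu_\theta\|_0$ over $\Theta_n$, and put $\tilde\mu=\mu_{\tilde\theta}$. Let $\tilde\Omega(\alpha,\alpha')$ be the training average of $\{\alpha^T(D-\tilde\mu)\}\{\alpha'^T(D-\tilde\mu)\}$.

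*Step 2.* Fix a block $\ell\ge1$ and a coordinate $j$. Consider arrays $a=(a_{ik})$ of weights on the visits in the block, with $|a_{ik}|\le\log n$ and with zeros at absent visits. Put
$$
\begin{aligned}
\mathcal B&=\{\theta\in\Theta_n:\|\mu_\theta-\tilde\mu\|_\ell\le\rho_n\},\\
B(a)&=\sup_{\theta\in\mathcal B}\big|\langle a,\mu_\theta-\tilde\mu\rangle_\ell-(\beta_j-\tilde\beta_j)\big|,\\
\Lambda&=2\max\{\tilde\Omega(\alpha,\alpha)^{1/2}:\alpha\in\mathcal A_n,\ \|\alpha\|_\ell\le1\}.
\end{aligned}
$$
Let $(\hat\alpha_{j\ell},\hat a_{j\ell})$ minimize, over $\alpha\in\mathcal A_n$ and such arrays $a$, the convex criterion
$$
Q(\alpha,a)=\tilde\Omega(\alpha,\alpha)^{1/2}+\Lambda\|a-\alpha\|_\ell+(n\log n)^{1/2}B(a). \tag{2}
$$

*Step 3.* Set
$$
\hat\beta_j^{(\ell)}=\tilde\beta_j+\langle\hat a_{j\ell},D-\tilde\mu\rangle_\ell,\qquad
\hat\beta=\bar M^{-1}\sum_{\ell=1}^{\bar M}\hat\beta^{(\ell)}.
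$$
For inference, let $\hat\sigma_{j\ell}=\|\hat a_{j\ell}\cdot(D-\tilde\mu)\|_\ell$, where the product is componentwise, and let $\hat\Sigma_{jj'}=\tilde\Omega(\hat\alpha_{j1},\hat\alpha_{j'1})$.

The first term of (2) is a sandwich loss, in the spirit of Young and Shah (2024). The last term controls the bias. The middle term ties the free weights to an instrument whose variance can be estimated. No derivative of $m_0$, design density or conditional mean of a covariate is estimated.

### 2.3. Asymptotic properties of the estimator

We use the following conditions.

**(A1)** $|X_k|\le1$, and $H$ is twice continuously differentiable on $\mathbb R$ with $H'>0$.

**(A2)** $E(|D|^4\mid W)$ is bounded. The eigenvalues of the conditional covariance matrix of $(D_1,\dots,D_M)$ given $W$ are bounded away from zero.

**(A3)** $m_0\in C^q$ and the components of $w_0$ are in $C^s$, where $(q\wedge1)(s\wedge1)>1/2$.

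**(A4)** The elements $X^{(j)}-\Pi X^{(j)}$, $j\le d_\beta$, are linearly independent in $\mathcal A$.

**(A5)** $\nu$ is locally positive and $m_0$ is not constant.

**(A6)** One of the following holds:

- (a) $m_0$ is Lipschitz and the $t$-marginal of $f$ is bounded;
- (b) $m_0\in H^1[0,1]$ and $f$ is bounded;
- (c) $m_0\notin H^1(I)$ for some compact interval $I\subset(0,1)$.

Every link admitted by JMW is Lipschitz. When $f$ is bounded, (A6) excludes only links whose derivative is square integrable on compact subsets of $(0,1)$ but not up to an endpoint. Conditions (A4) and (A5) are not implied by the design conditions of JMW. They express the separate variation of $X$, $Z$ and $T$ on which the identifiability argument of that paper also relies.

**Theorem 1.** *Under (A1)–(A4), $\hat\beta-\beta_0=O_P(n^{-1/2})$. Moreover, for each $j$ and each $\ell\ge1$,*
$$
\sqrt N\,(\hat\beta_j^{(\ell)}-\beta_{0j})/\hat\sigma_{j\ell}\ \xrightarrow{d}\ N(0,1).
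$$

Theorem 1 gives root-$n$ confidence intervals with no further condition on the law of $(Z,T)$. The scores may be discrete, the visit times may depend on the covariates, and $m_0$ and $w_0$ need not be identified.

To describe the efficiency bound, put
$$
u=w_0(t)^Tz,\qquad y=(z_1-z_d,\dots,z_{d-1}-z_d)^T.
$$
In cases (a) and (b), let $\mathcal T$ be the closure in $L_2(\nu)$ of the functions
$$
h=\phi(u)+m_0'(u)\,v(t)^Ty, \tag{3}
$$
where $\phi$ and the components of $v$ are polynomials. In case (c), define $\mathcal T$ in the same way with the second term omitted.

Let $a_j^*$ minimize $\|a\|_\Omega$ over $a\in\mathcal A$, subject to
$$
\langle a,\Delta(Xb+h)\rangle=b_j\qquad\text{for all } b\in\mathbb R^{d_\beta},\ h\in\mathcal T. \tag{4}
$$
Appendix B shows that the minimizer exists and is unique. Put $\Sigma_*=\{\Omega(a_j^*,a_{j'}^*)\}_{j,j'}$.

By a *regular submodel* we mean a family $P_\tau$ through the true law, with the following properties. It satisfies (1) with continuous $m_\tau$ and $w_\tau$, and it is differentiable in quadratic mean at $\tau=0$. The quantities $E_\tau|D|^2$ and $\|g_\tau\|_\infty$ are bounded. Finally, $\beta_\tau$ and $g_\tau$ are differentiable at $0$, the latter in $L_2(\nu)$.

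**Theorem 2.** *Under (A1)–(A6), for every $j$,*
$$
\sqrt n(\hat\beta_j-\beta_{0j})=n^{-1/2}\sum_{i=1}^n a_{ji}^{*T}\epsilon_i+o_P(1), \tag{5}
$$
*where $a^*_{ji}$ is $a_j^*$ evaluated at subject $i$. Hence $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,\Sigma_*)$. In addition, $\hat\Sigma\to\Sigma_*$ in probability.*

*The estimator $\hat\beta$ is regular and semiparametrically efficient. The limit law of any estimator that is regular along all regular submodels is the convolution of $N(0,\Sigma_*)$ with another law.*

Theorem 2 answers the efficiency question of JMW under these conditions. If $W_k=W$, then $\Gamma$ is multiplication by the true covariance matrix, and $a_j^*$ is the optimal GEE instrument. In the marginal model, $a_j^*$ solves a system of integral equations and has no closed form in general. In case (c), $\Sigma_*$ is also the bound for known $w_0$, so ignorance of the entire index curve costs nothing.

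To see the gain from the nested structure, take one visit, scalar $X$, identity $H$ and unit error variance. Then
$$
\Sigma_*^{-1}=\|X-\Pi X\|^2+\operatorname{dist}(\Pi X,\mathcal T)^2 .
$$
The weight $X-E(X\mid Z,T)$ captures only the first term. Yu, Mammen and Park (2011) describe the analogous gain in additive models.

We next show that (A3) cannot be relaxed, except possibly on the critical curve. Take $M=1$ and scalar $X$, with $H$ as in (A1). Given the covariates, let $D$ be $N(\mu_\theta,1)$. If $0<H<1$, it may instead be Bernoulli with mean $\mu_\theta$.

Let $\mathcal P_{q,s}$ be the set of $(\beta,m,w,p)$ such that:

- $m$ lies in the closure of the polynomials in $C^q$;
- $w$ is positive, sums to one, and has components in the closure of the polynomials in $C^s$;
- $p$, the density of $(X,Z,T)$ on $[-1,1]\times[0,1]^{d+1}$, is bounded above and away from zero.

Give this set the product topology of $\mathbb R$, $C^q$, $(C^s)^d$ and $L_\infty$. It is open in a closed affine subspace of a Banach space, so it is a Baire space. All its members satisfy (A1), (A2) and (A4), and have a locally positive design.

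**Theorem 3.** *Let $q,s>0$ and $(q\wedge1)(s\wedge1)<1/2$. For any sequence of estimators $\check\beta_n$, the set of points of $\mathcal P_{q,s}$ at which $\sqrt n(\check\beta_n-\beta)$ is bounded in probability is meagre. In particular, every nonempty open set contains a fixed law under which $\check\beta_n$ is not root-$n$ consistent.*

Like Theorems 1 and 2, this is a statement about fixed laws. It is a failure of the type discovered by Ritov and Bickel (1990). For $q\ge1$ the condition $m'>0$ defines an open set, so monotonicity of the link does not remove the threshold $s=1/2$.

The two exponents interact. For example, $q=s=0.7$ is insufficient, although each exceeds $1/2$, whereas $q=s=0.71$ is sufficient. The same product governs the estimation of compositions in nonparametric regression (Schmidt-Hieber, 2020).

## 3. Conclusion and discussion

Away from the critical curve, the product $(q\wedge1)(s\wedge1)$ decides whether $\beta_0$ can be estimated at the root-$n$ rate over designs with no smoothness. Above the curve, one estimator achieves that rate, and it is efficient under (A5) and (A6).

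We have not settled the critical curve itself, or efficiency for designs that violate (A5). For $q<1$, the proof of Theorem 3 uses oscillating links, and monotone links may have a different threshold. The estimator is a theoretical construction: Step 1 and the evaluation of $B(a)$ require nonconvex optimization, and we make no claim about computation or finite sample performance.

## Appendix A. Proof of Proposition 1

The map $(z,t)\mapsto(u,y,t)$ is a homeomorphism of $\mathbb R^d\times[0,1]$ that preserves Lebesgue measure. We use these coordinates throughout, and extend links to $\mathbb R$ as constants beyond each endpoint. If $\delta$ denotes the first $d-1$ components of $w-w_0$, then
$$
w(t)^Tz=u+\delta(t)^Ty,\qquad |\delta(t)|\le2 .
$$

Enlarge $I$ so that it contains points $u_1<u_2$ with $m_0(u_1)\ne m_0(u_2)$. Put $\omega(h)=\int_I\{m_0(u)-m_0(u-h)\}^2du$. By continuity,
$$
\int_{u_1}^{u_2}\{m_0(u)-m_0(u-h)\}\,du=h\{m_0(u_2)-m_0(u_1)\}+o(h).
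$$
The Cauchy–Schwarz inequality therefore gives $\omega(h)\ge ch^2$ for small $|h|$.

Take a compact interval $I'\subset(0,1)$ with $I$ in its interior. Choose $r>0$ so small that the last inequality holds for $|h|\le2r$, that $I+[-2r,2r]\subset I'$, and that $\mathcal O$ contains the compact set
$$
\{(z,t):\max_j|z_j-u'|\le4r\text{ for some }u'\in I'\}.
$$
Whatever $w$ is, this set contains every $(z,t)$ with $w(t)^Tz\in I'$ and $|y|\le2r$. Define
$$
e(y,t)=\int_{I'}\{m(u')-m_0(u'-\delta(t)^Ty)\}^2du' .
$$
The substitution $u'=u+\delta(t)^Ty$ and the lower bound on $f$ give
$$
\int_0^1\!\int_{|y|\le2r}e(y,t)\,dy\,dt\le C\|g_{m,w}-g_0\|_{L_2(\nu)}^2. \tag{6}
$$
For $|x|,|y|\le r$, the triangle inequality gives
$$
\begin{aligned}
\omega\{\delta(t)^Tx\}&\le2e(y,t)+2e(x+y,t),\\
\|m-m_0\|_{L_2(I)}^2&\le2e(x,t)+2\omega\{\delta(t)^Tx\}.
\end{aligned}
$$
Integrate the first inequality over $x,y,t$. By (6), $\iint\omega\{\delta(t)^Tx\}\,dx\,dt\le C\|g_{m,w}-g_0\|^2_{L_2(\nu)}$. This bounds $\|\delta\|_2^2$, because $\omega(h)\ge ch^2$. Integrating the second inequality bounds $\|m-m_0\|_{L_2(I)}^2$. ∎

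## Appendix B. Instruments with quadratic bias

We write $x_n\preceq x_n'$ if $x_n\le C(\log n)^Cx_n'$ for a constant $C$ and all large $n$. By (A3), $\theta_0\in\Theta_n$ for large $n$. By (A2), the norms $\|\cdot\|_\Omega$ and $\|\cdot\|$ are equivalent.

Condition (A4) gives $|b|+\|h\|\le C\|Xb+h\|$ for $h\in L_2(\nu)$. Hence, uniformly on $\Theta_n$,
$$
|\beta-\beta_0|+\|g_{m,w}-g_0\|\le C\|\eta_\theta-\eta_0\|\preceq\|\mu_\theta-\mu_0\|. \tag{7}
$$
It also follows that $\mathcal R=\{\Delta(Xb+h):b\in\mathbb R^{d_\beta},h\in\mathcal T\}$ is closed and that $b_j$ is a bounded linear functional on it. The solutions of (4) thus form a nonempty translate of $\mathcal R^\perp$. So $a_j^*$ exists and is unique, and its first order condition is
$$
\Gamma a_j^*\in\mathcal R. \tag{8}
$$

For $b\in\mathbb R^{d_\beta}$ and $h$ as in (3), with $v=0$ in case (c), consider the path
$$
\theta_\tau=\big(\beta_0+\tau b,\ m_0+\tau\phi,\ w_0+\tau(v^T,-\mathbf 1^Tv)^T\big).
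$$
It lies in $\Theta_n$ for small $|\tau|$ and large $n$. As $\tau\to0$, we have $\mu_{\theta_\tau}\to\mu_0$ uniformly and
$$
\|\mu_{\theta_\tau}-\mu_0-\tau\Delta(Xb+h)\|=o(\tau). \tag{9}
$$
In case (a), this follows by dominated convergence, since $u$ has a density. In case (b), the difference quotient of $m_0$ equals $v^Ty\int_0^1m_0'(u+x\tau v^Ty)\,dx$, and translation is continuous in $L_2(\mathbb R)$. When $v=0$, (9) is immediate and needs neither (A5) nor (A6).

Let $\Psi$ be the class of bounded measurable functions $\psi(u,y,t)$ that vanish outside a compact subset of $\mathcal O$ and have two bounded continuous derivatives in $u$. Integrals without an indicated measure are Lebesgue integrals. Define
$$
\mathcal L_1\psi(u)=\int\psi\,dy\,dt,\qquad
\mathcal L_2\psi(t)=-\int m_0(u)\,\partial_u\psi\;y\,du\,dy,
$$
and let $\Psi_0=\{\psi\in\Psi:\mathcal L_1\psi=0,\ \mathcal L_2\psi=0\}$. For $\psi\in\Psi$, the ratio $\psi/f$ is bounded.

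**Lemma 1.** *Under (A5), for each $\psi\in\Psi_0$ there is a constant $C$ such that*
$$
\Big|\int\psi\,(g_{m,w}-g_0)\Big|\le C\|g_{m,w}-g_0\|^2
$$
*for all $m$ and $w$ as in Proposition 1.*

*Proof.* Put $\psi_\delta(u)=\int\psi(u-\delta(t)^Ty,y,t)\,dy\,dt$. A change of variables gives $\int\psi g_{m,w}=\int m\psi_\delta$. Also $\int\psi g_0=\int m_0\mathcal L_1\psi=0$.

On the support of $\psi$ we have $z\in I^d$ for some compact interval $I\subset(0,1)$. Since $w(t)^Tz$ is a convex combination of the $z_j$, the function $\psi_\delta$ is supported in $I$.

As $\mathcal L_1\psi=0$, we have $\|\psi_\delta\|_\infty\le C\|\delta\|_2$. A Taylor expansion of $\psi$ gives
$$
\int m_0\psi_\delta=\int m_0\,\mathcal L_1\psi+\int\delta^T\mathcal L_2\psi+O(\|\delta\|_2^2)=O(\|\delta\|_2^2).
$$
Therefore $|\int m\psi_\delta|\le C\{\|m-m_0\|_{L_2(I)}\|\delta\|_2+\|\delta\|_2^2\}$. Now apply Proposition 1. ∎

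**Lemma 2.** *Assume (A5) and (A6). If $h\in L_2(\nu)$ and $\int h\psi=0$ for all $\psi\in\Psi_0$, then $h\in\mathcal T$. Consequently, the closure of $\{\psi/f:\psi\in\Psi_0\}$ contains the orthogonal complement of $\mathcal T$ in $L_2(\nu)$.*

*Proof.* The function $h$ is Lebesgue square integrable on compact subsets of $\mathcal O$. For each compact interval $I\subset(0,1)$, choose a ball $Y_I$ centred at zero such that $I\times Y_I\times[0,1]\subset\mathcal O$. Let $k_I$ be the uniform density on $Y_I$. Let $\bar k_I(y)$ be the multiple of $y\,k_I(y)$ for which $\int y\bar k_I(y)^Tdy$ is the identity matrix.

Since $m_0$ is nonconstant, there is a smooth $\chi$, supported in a compact interval $I_0\subset(0,1)$, with $\int m_0\chi'=-1$. For $\psi\in\Psi$ vanishing whenever $u\notin I$, put
$$
\psi^\circ=\psi-\mathcal L_1\psi(u)\,k_I(y)-\chi(u)\,\bar k_{I_0}(y)^T\mathcal L_2\psi(t).
$$
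Because $k_I$ is even and $\bar k_{I_0}$ is odd, $\psi^\circ\in\Psi_0$. Thus $\int h\psi^\circ=0$, which says that
$$
\int h\psi=\int\phi_I\,\mathcal L_1\psi\,du+\int v^T\mathcal L_2\psi\,dt. \tag{10}
$$
Here $\phi_I(u)=\int hk_I\,dy\,dt$ and $v(t)=\int h\chi\bar k_{I_0}\,du\,dy$. The function $v$ is in $L_2[0,1]$ and does not depend on $I$.

In case (c), take the interval $I$ given by (A6). Apply (10) to $\psi=\xi(u)\bar k_I(y)^Te(t)$, where $\xi$ is smooth with compact support in the interior of $I$ and $e$ is bounded. This yields
$$
\Big|\int v^Te\Big|\,\Big|\int m_0\xi'\Big|\le C_e\|\xi\|_2 .
$$
If $v\ne0$, a suitable choice of $e$ shows that $m_0\in H^1(I)$, a contradiction. So $v=0$, and we set $h_1=h$.

In cases (a) and (b), integration by parts gives $\mathcal L_2\psi=\int m_0'\psi y\,du\,dy$. Moreover, $v\mapsto m_0'(u)v(t)^Ty$ is bounded from $L_2[0,1]$ to $L_2(\nu)$. Set $h_1=h-m_0'(u)v(t)^Ty$.

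In every case, (10) now shows that $h_1=\phi_I(u)$ almost everywhere on the part of $\mathcal O$ where $u$ is interior to $I$. Letting $I$ increase to $(0,1)$, we see that $h_1$ is a function of $u$ alone, and it belongs to $L_2(\nu)$. Approximating $h_1$ and $v$ by polynomials proves that $h\in\mathcal T$. The last assertion follows by taking orthogonal complements. ∎

Call a bounded instrument $a$ *admissible for coordinate $j$* if, uniformly on $\Theta_n$,
$$
\big|\langle a,\mu_\theta-\mu_0\rangle-(\beta_j-\beta_{0j})\big|\preceq\|\mu_\theta-\mu_0\|^2. \tag{11}
$$

**Lemma 3.** *Under (A1)–(A4), an admissible instrument exists for each $j$. Under (A1)–(A6), $a_j^*$ is a limit in $\mathcal A$ of admissible instruments.*

*Proof.* Suppose that $a$ is bounded, that $\langle a,\Delta Xb\rangle=b_j$ for all $b$, and that $\Pi\Delta a$ is either zero or equal to $\psi/f$ with $\psi\in\Psi_0$. Then
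$$
\langle a,\Delta(\eta_\theta-\eta_0)\rangle=\beta_j-\beta_{0j}+O(\|g_{m,w}-g_0\|^2),
$$
by Lemma 1 in the second case. Taylor expansion of $H$ and (7) give (11).

By (A4), some linear combination of the instruments $\Delta^{-1}(X^{(j')}-\Pi X^{(j')})$ meets these requirements, with $\Pi\Delta a=0$. This proves the first claim.

For the second, (4) shows that $\Pi\Delta a_j^*$ is orthogonal to $\mathcal T$. Choose bounded instruments $a_{j,r}\to a_j^*$. By Lemma 2, choose $\psi_{j,r}\in\Psi_0$ with $\psi_{j,r}/f\to\Pi\Delta a_j^*$ as $r\to\infty$. The instruments
$$
a'_{j,r}=a_{j,r}+\Delta^{-1}(\psi_{j,r}/f-\Pi\Delta a_{j,r})
$$
are bounded, converge to $a_j^*$, and satisfy $\Pi\Delta a'_{j,r}=\psi_{j,r}/f$. The matrix with entries $\langle a'_{j,r},\Delta X^{(j')}\rangle$ tends to the identity. Applying its inverse to the $a'_{j,r}$ produces instruments that meet the requirements above and have the same limits. ∎

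## Appendix C. Proofs of Theorems 1 and 2

### C.1. Empirical process bounds

We use Lemma 19.34 of van der Vaart (1998). Let $\mathcal F$ be a class with envelope $F$ whose members have $L_2$ norm below $r$. Let $\mathcal H(x)\ge1$ bound its $L_2$ bracketing entropy at scale $x$. For the empirical process based on $n'$ observations,
$$
E\|\mathbb G_{n'}\|_{\mathcal F}\le C\int_0^r\mathcal H(x)^{1/2}dx
+C\sqrt{n'}\,E\big[F\,1\{F>r\sqrt{n'/\mathcal H(r)}\}\big]. \tag{12}
$$

**Lemma 4.** *Let $F_\theta$ be $|\mu_\theta-\mu_0|^2$ or $\xi^T(\mu_\theta-\mu_0)$, where $\xi$ is $\epsilon$ or a fixed bounded instrument. Let $\mathbb P_\ell$ denote the average over block $\ell\ge0$. Under (A1)–(A3),*
$$
\sup_{\Theta_n}|(\mathbb P_\ell-E)F_\theta|=O_P(n^{-1/3}),\qquad
\sup_{\theta\in\Theta_n:\,\|\mu_\theta-\mu_0\|\le n^{-1/8}}|(\mathbb P_\ell-E)F_\theta|=o_P(\rho_n^2).
$$

*Proof.* Each $F_\theta$ is a sum over visits, so it has the same mean for pseudo-subjects as for subjects.

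The ball of radius $L$ in $C^\kappa$ has uniform entropy at most $C(L/x)^{1/\kappa}$ for $x\le L$, uniformly in $1/2\le\kappa\le1$ (Kolmogorov and Tikhomirov, 1961). For fixed $(q',s')$,
$$
\|g_{m,w}-g_{\bar m,\bar w}\|_\infty\le\|m-\bar m\|_\infty+L_n\big(d\max_j\|w_j-\bar w_j\|_\infty\big)^{q'} .
$$
There are at most $\gamma_n^{-2}$ such pairs, and $1/(q's')\le2-2\gamma_n$ for large $n$. Hence $\{\mu_\theta:\theta\in\Theta_n\}$ has uniform entropy $\preceq x^{-2+2\gamma_n}$ for $x\le1$.

Next, $|F_\theta-F_{\bar\theta}|\preceq(1+|\xi|)\|\mu_\theta-\mu_{\bar\theta}\|_\infty$, where we take $\xi=0$ for the squared class. So the same bound holds for $\mathcal H(x)$. Also $EF^4\preceq1$ and $EF_\theta^2\preceq\|\mu_\theta-\mu_0\|^2$. Every block has size between $n/\log n$ and $n$.

With $r$ a power of $\log n$, the right side of (12) is $\preceq1$. This proves the first claim.

For the second, take $r=n^{-1/8}(\log n)^C$. The integral in (12) is $\preceq n^{-\gamma_n/8}$. The truncation level is at least $n^{1/4}$ divided by a power of $\log n$, so the last term is $\preceq n^{1/2}n^{-3/4}$. The expected supremum in the lemma is therefore $\preceq n^{-1/2}\exp\{-(\log n)^{1/2}/8\}$, which is $o(\rho_n^2)$. ∎

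Step 1 gives $\|\tilde\mu-\mu_0\|_0^2\le2\langle\epsilon,\tilde\mu-\mu_0\rangle_0$. The first bound of Lemma 4 then shows that $\|\tilde\mu-\mu_0\|\le n^{-1/8}$ with probability tending to one. The second bound yields
$$
\|\tilde\mu-\mu_0\|+\max_{\ell\ge0}\|\tilde\mu-\mu_0\|_\ell=o_P(\rho_n). \tag{13}
$$
Fix $\ell\ge1$. With probability tending to one, $\theta_0\in\mathcal B$, and every $\theta\in\mathcal B$ satisfies $\|\mu_\theta-\mu_0\|_\ell\le2\rho_n$. Applying the two bounds of Lemma 4 in turn gives $\sup_{\mathcal B}\|\mu_\theta-\mu_0\|\le3\rho_n$, again with probability tending to one.

Let $a$ be a fixed admissible instrument. Apply (11) and Lemma 4 at both $\theta$ and $\tilde\theta$, and subtract. This gives $B(a)\preceq\rho_n^2$ with probability tending to one, and so
$$
(n\log n)^{1/2}B(a)=o_P(1). \tag{14}
$$

**Lemma 5.** *Assume (A1)–(A3). Uniformly over $\alpha,\alpha'\in\mathcal A_n$,*
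$$
\tilde\Omega(\alpha,\alpha')=\Omega(\alpha,\alpha')+o_P(1),\qquad
\langle\alpha,\alpha'\rangle_\ell=\langle\alpha,\alpha'\rangle+o_P(1).
$$
*For fixed $r\in\mathcal A$, we have $\langle\alpha,r\rangle_\ell=\langle\alpha,r\rangle+o_P(1)$ uniformly over $\alpha\in\mathcal A_n$ with $\|\alpha\|\le C$. Finally, $\Lambda\to2\Lambda_0$ in probability, where $\Lambda_0=\|\Gamma\|^{1/2}>0$.*

*Proof.* By (13), replacing $D-\tilde\mu$ by $\epsilon$ changes $\tilde\Omega$ by $o_P(1)$, uniformly on $\mathcal A_n$. Now expand $\alpha$ and $\alpha'$ in cell indicators. The number of terms and their coefficients are $\preceq1$, and each resulting sample mean has variance $\preceq n^{-1}$. This proves the first two statements.

For the third, approximate $r$ by a fixed step function, and bound the remainder by the Cauchy–Schwarz and Markov inequalities. The last statement follows from the first two and the density of $\bigcup_n\mathcal A_n$. ∎

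### C.2. Proof of Theorem 1

Fix $j$ and $\ell\ge1$, and drop them from $\hat\alpha$ and $\hat a$. Evaluate (2) at $\alpha=0$ and an admissible $a$. By (14) and Lemma 5, $Q(\hat\alpha,\hat a)=O_P(1)$. Lemma 5 and the equivalence of norms then give
$$
\|\hat\alpha\|+\|\hat a\|_\ell=O_P(1),\qquad B(\hat a)=o_P(n^{-1/2}).
$$
Since $\theta_0\in\mathcal B$ with probability tending to one,
$$
\hat\beta_j^{(\ell)}-\beta_{0j}=\langle\hat a,\epsilon\rangle_\ell+o_P(n^{-1/2}). \tag{15}
$$

Let $\mathcal G$ be generated by the training sample and the conditioning vectors $W_k$ of the visits in block $\ell$. The weights are $\mathcal G$-measurable. Because these visits come from different subjects, their errors are conditionally independent and centred given $\mathcal G$. The conditional variance $\sigma_n^2$ of $\sqrt N\langle\hat a,\epsilon\rangle_\ell$ thus lies between two positive constant multiples of $\|\hat a\|_\ell^2$. With (15), this proves root-$n$ consistency.

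Next take a path satisfying (9), with $\tau=n^{-1/2}$. By (13) and Markov's inequality, $\theta_\tau\in\mathcal B$ with probability tending to one. On that event, if also $\theta_0\in\mathcal B$,
$$
|\langle\hat a,\mu_{\theta_\tau}-\mu_0\rangle_\ell-\tau b_j|\le2B(\hat a)=o_P(\tau).
$$
Divide by $\tau$ and use (9) and $\|\hat a\|_\ell=O_P(1)$. We obtain
$$
\langle\hat a,\Delta(Xb+h)\rangle_\ell=b_j+o_P(1). \tag{16}
$$

With $b=e_j$ and $h=0$, this shows that $\sigma_n$ is bounded away from zero in probability. The conditional fourth moments of the summands of $\sqrt N\langle\hat a,\epsilon\rangle_\ell$ add up to $O\{(\log n)^4/N\}$. Lyapunov's theorem therefore applies conditionally on $\mathcal G$. Finally, conditional Chebyshev's inequality, the bound $|\hat a_{ik}|\le\log n$ and (13) give $\hat\sigma_{j\ell}^2-\sigma_n^2=o_P(1)$. ∎

### C.3. Proof of Theorem 2

*The expansion.* Write $a^*=a_j^*$ and $\varsigma=\|a^*\|_\Omega>0$. By Lemma 3, there is an admissible $a$ arbitrarily close to $a^*$, and there is a fixed step function $\alpha$ arbitrarily close to $a$. Evaluating (2) at these, and using (14) and Lemma 5, gives
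$$
\|\hat\alpha\|_\Omega+2\Lambda_0\|\hat a-\hat\alpha\|_\ell\le\varsigma+o_P(1). \tag{17}
$$

By (8), $r^*=\Gamma a^*$ has the form $\Delta(Xb^*+h^*)$. By (4), $b_j^*=\langle a^*,r^*\rangle=\varsigma^2$. Also $\|r^*\|\le\Lambda_0\varsigma$.

Relation (16) extends from the functions (3) to every fixed $h\in\mathcal T$, because $\|\hat a\|_\ell=O_P(1)$. Applying it to $r^*$ and using Lemma 5, we find
$$
\begin{aligned}
\varsigma^2&=\langle\hat\alpha,r^*\rangle_\ell+\langle\hat a-\hat\alpha,r^*\rangle_\ell+o_P(1)\\
&\le\Omega(\hat\alpha,a^*)+\Lambda_0\varsigma\|\hat a-\hat\alpha\|_\ell+o_P(1).
\end{aligned} \tag{18}
$$
Since $\Omega(\hat\alpha,a^*)\le\varsigma\|\hat\alpha\|_\Omega$, inequalities (17) and (18) force $\|\hat a-\hat\alpha\|_\ell=o_P(1)$. They then give
$$
\|\hat\alpha-a^*\|_\Omega^2=\|\hat\alpha\|_\Omega^2-2\Omega(\hat\alpha,a^*)+\varsigma^2=o_P(1).
$$
Lemma 5 now yields both $\hat\Sigma\to\Sigma_*$ and $\|\hat a-a^*\|_\ell=o_P(1)$.

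Conditioning on $\mathcal G$ shows that $\langle\hat a-a^*,\epsilon\rangle_\ell=o_P(n^{-1/2})$. Insert this in (15) and average over $\ell$. Each visit of the $\bar MN$ non-training subjects appears exactly once, so the leading terms reassemble into the average of $a^{*T}\epsilon$ over those subjects. Since $\bar MN/n\to1$, (5) follows.

*Regularity.* Consider a regular submodel with score $S$ and derivatives $\dot\beta$ and $\dot g$. Lemma 1 shows that $\int\psi\dot g=0$ for all $\psi\in\Psi_0$. Hence $\dot g\in\mathcal T$ by Lemma 2.

For a bounded instrument $a$, model (1) gives $E_\tau(a^T\epsilon)=E_\tau\{a^T(\mu_\tau-\mu_0)\}$. The left side has derivative $E(a^T\epsilon S)$, by differentiability in quadratic mean and the bounded second moments. On the right, replacing $E_\tau$ by $E$ costs $o(\tau)$. Indeed, the Hellinger distance is $O(\tau)$, and $\mu_\tau-\mu_0$ is bounded and tends to zero in probability. Thus
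$$
E(a^T\epsilon S)=\langle a,\Delta(X\dot\beta+\dot g)\rangle .
$$
This identity extends by continuity to $a_j^*$, giving $E(a_j^{*T}\epsilon S)=\dot\beta_j$. So $a_j^{*T}\epsilon$ is a gradient of $\beta_j$. Expansion (5) and Le Cam's third lemma show that $\hat\beta$ is regular.

*Efficiency.* By the convolution theorem (van der Vaart, 1998, Theorem 25.20), it suffices to show that each $a_j^{*T}\epsilon$ lies in the closure of a linear space of scores of regular submodels. We use a bounded correction of the score, as do Hristache and Patilea (2016).

On the observed visits, put $e=D-E(D\mid W)$ and $e^c=e1\{|e|\le c\}$. For large $c$, (A2) makes $E(ee^{cT}\mid W)$ uniformly invertible. Then
$$
\zeta=E(ee^{cT}\mid W)^{-1}\{e^c-E(e^c\mid W)\}
$$
is bounded, $E(\zeta\mid W)=0$, and $E(D\zeta^T\mid W)$ is the identity on the observed visits.

Take a bounded, centred $S_0$ and a path as in (9), with $r=\Delta(Xb+h)$. Put $\varpi=\mu_{\theta_\tau}-\mu_0$ and
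$$
\xi_k=\varpi_k-\tau E\{(\epsilon_k-\varpi_k)S_0\mid W_k\},\qquad
dP_\tau=(1+\tau S_0+\xi^T\zeta)\,dP .
$$
The perturbation is centred and tends to zero uniformly, so $P_\tau$ is a probability measure for small $|\tau|$. Moreover,
$$
E\{(\epsilon_k-\varpi_k)(1+\tau S_0+\xi^T\zeta)\mid W_k\}
=-\varpi_k+\tau E\{(\epsilon_k-\varpi_k)S_0\mid W_k\}+\xi_k=0 .
$$
So $P_\tau$ satisfies (1) with parameter $\theta_\tau$. By (9), it is a regular submodel with score
$$
S_0+\sum_k\{r_k-E(\epsilon_kS_0\mid W_k)\}\zeta_k .
$$
These scores form a linear space. Let $S_0\to a_j^{*T}\epsilon$ in $L_2(P)$, and let $r\to\Gamma a_j^*$, which is possible by (8). The sum tends to zero, and the score tends to $a_j^{*T}\epsilon$. ∎

## Appendix D. Proof of Theorem 3

The proof combines a category argument with random-sign mixtures of the kind used by Robins et al. (2009). Auxiliary symbols are local to this appendix.

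*Reduction.* For an integer $B\ge1$, let $F_B$ be the set of parameters for which
$$
P^n(\sqrt n|\check\beta_n-\beta|\le B)\ge0.9\qquad\text{for all }n\ge B .
$$
Convergence in $\mathcal P_{q,s}$ implies convergence of $\beta$ and convergence of $P^n$ in total variation. Hence $F_B$ is closed. Every point of root-$n$ consistency lies in some $F_B$, so it suffices to show that each $F_B$ has empty interior.

Suppose instead that $F_B$ contains a ball about $(\beta,m,w,p)$. By density, we may take $m$ to be a nonconstant polynomial and $w$ to have polynomial components. Use the coordinates $(u,y,t)$ associated with this $w$, and let $P$ denote the covariate law with density $p$. Put
$$
K=\lceil n\log n\rceil,\qquad b=2B/\sqrt n,\qquad \alpha=A/\sqrt n,
$$
where the constant $A$ will be chosen later.

*Perturbing the nested term.* Let $\varphi(x)=\sin(2\pi x)\exp\{-1/\sin^2(\pi x)\}$, with value zero at the integers. This function is smooth and periodic, is flat at the integers, and satisfies $\varphi(1-x)=-\varphi(x)$.

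For $\lambda\in\{-1,1\}^K$, let $\varphi_\lambda(x)=\lambda_j\varphi(Kx)$ on the $j$th of $K$ equal subintervals of $[0,1]$. Then $\varphi_\lambda$ is smooth, and $\|\varphi_\lambda\|_{C^\kappa}\le CK^\kappa$ for $0<\kappa<1$. At least one of the following constructions applies.

1. If $q<1/2$, replace $m$ by $m+\alpha\varphi_\lambda$. Form cells by dividing the range of $u$ into $K$ equal intervals.

2. If $s<1/2$, replace $w$ by $w+\alpha\varphi_\lambda(e_1-e_d)$. Form cells by dividing the range of $t$.

3. Otherwise, $1/2\le q,s<1$ and $qs<1/2$. Take $J=n^\kappa$ with $s<\kappa<1/(2q)$. Replace $m$ by $m+\alpha\sin(J\,\cdot)$ and $w$ by $w+J^{-1}\varphi_\lambda(e_1-e_d)$. Form cells in $t$.

The perturbations tend to zero in the relevant Hölder norms, uniformly in $\lambda$. In the third case this is because $\alpha J^q\to0$ and $K^s/J\to0$. Each cell has probability at most $C/K$.

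On cell $j$, the new nested term equals $\bar g+\lambda_jG$, where $\bar g$ and $G$ do not depend on $\lambda$. Up to a uniform $o(1)$, the ratio $G/\alpha$ equals, respectively,
$$
\varphi(Ku),\qquad m'(u)\,y_1\varphi(Kt),\qquad \cos(Ju)\sin\{y_1\varphi(Kt)\}.
$$
In the third case we used $J^{-1}=o(\alpha)$, which holds since $\kappa>1/2$. Because $p$ is bounded and $m'$ has finitely many zeros, these formulas give
$$
\limsup_nP(|G|<x\alpha)\le\pi(x), \tag{19}
$$
for a function $\pi$ that does not depend on $A$ and tends to zero as $x\downarrow0$.

Let $R$ reflect the coordinate defining the cells about the midpoint of each cell, keeping the other coordinates of $(X,u,y,t)$ fixed. In all three constructions, $G\circ R=-G$ exactly.

*Perturbing the design.* Fix a small $\varrho\in(0,1/4)$, and put
$$
\phi_1=(bX/G)\,1\{|G|\ge b/\varrho\},\qquad
\bar\phi=E_P(\phi_1\mid\text{cell}),\qquad \phi=\phi_1-\bar\phi .
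$$
Then $|\phi_1|\le\varrho$ and $\phi_1\circ R=-\phi_1$. Extending $p$ by zero, we obtain
$$
E_P|\bar\phi|\le\tfrac12\varrho\,\|p-p\circ R\|_1\to0 .
$$
The convergence holds because $R$ preserves Lebesgue measure and moves points by at most $1/K$, and continuous functions of compact support are dense in $L_1$. Now
$$
\phi G-bX=-bX\,1\{|G|<b/\varrho\}-\bar\phi G ,
$$
so (19) gives
$$
\limsup_n\,nE_P(\phi G-bX)^2\le8B^2\,\pi\{2B/(\varrho A)\}. \tag{20}
$$

For $\sigma=\pm1$, define a parameter as follows. The coefficient is $\beta-\sigma b$. The nested term is perturbed with signs $\sigma\lambda$. The design density is $p(1+\lambda_j\phi)$ on cell $j$, so the cell probabilities are unchanged. If $\varrho$ is small enough, all these parameters lie in $F_B$ for large $n$.

Let $Q_\sigma$ be the mixture of their $n$-sample laws over independent uniform signs $\lambda_j$. By the definition of $F_B$, the event $\{\check\beta_n<\beta\}$ has probability at least $0.9$ under $Q_1$ and at most $0.1$ under $Q_{-1}$. Thus
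$$
\operatorname{TV}(Q_1,Q_{-1})\ge0.8. \tag{21}
$$

*Distance between the mixtures.* The covariates have the same joint law under $Q_1$ and $Q_{-1}$, and each observation has covariate marginal $P$. Given all covariates, the $\lambda_j$ are independent, and so are the groups of responses in different cells. On cell $j$ the linear predictor is
$$
\bar\eta+\sigma(\lambda_jG-bX),\qquad \bar\eta=\beta X+\bar g .
$$

Let $r_\eta$ be the response density at predictor $\eta$. For both response families,
$$
r_{\eta+x}/r_\eta=1+x\,\partial_\eta\log r_\eta+O(x^2)\quad\text{in }L_2(r_\eta),
$$
uniformly for bounded $\eta$ and $|x|\le1$. Write $d_H$ for Hellinger distance, and recall that $d_H^2$ is at most the chi-square divergence. For a random shift $\xi$ with $|\xi|\le1$, it follows that
$$
d_H^2(Er_{\eta+\xi},r_\eta)\le C\{(E\xi)^2+\|\xi\|_\infty^4\}. \tag{22}
$$

If cell $j$ contains one observation, the conditional mean of $\lambda_j$ is the value of $\phi$ at that observation. By (22) and the triangle inequality, the squared Hellinger distance between the two conditional response laws in this cell is at most
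$$
C\{(\phi G-bX)^2+(\alpha+b)^4\}.
$$
If the cell contains $k\ge2$ observations, convexity and subadditivity of $d_H^2$ bound it by $Ck(\alpha+b)^2$. The expected number of observations in such cells is at most $Cn^2/K$.

Summing over cells and averaging over the covariates gives
$$
\operatorname{TV}(Q_1,Q_{-1})^2\le C\Big\{nE_P(\phi G-bX)^2+n(\alpha+b)^4+\frac{n^2}{K}(\alpha+b)^2\Big\},
$$
where, for large $n$, the constant $C$ does not depend on $A$. The last two terms tend to zero. By (20), the limit superior of the first is arbitrarily small when $A$ is large. This contradicts (21). ∎
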